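\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\SE{\widehat{SE}}
\def\eps{\varepsilon}

\title[The V-fold jackknife, uniformly in V]{The V-fold jackknife uniformly in the number of folds: second-order accuracy for semiparametric estimators and a sharp threshold at $n/\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $V$-fold jackknife produces a confidence interval from $V$ refits of an estimator and a Student quantile. Li, Ertefaie and van der Laan proved that its coverage error tends to zero for asymptotically linear estimators, treating fixed and diverging $V$ separately. We give one finite-sample bound that covers both regimes. For an estimator with a second-order expansion of effective dimension $J$, the two-sided coverage error is at most $CJ/n$, plus a term for the higher-order residual, whenever $10\le V\le cn/\{J\log(en/J)\}$. The constant $C$ does not depend on $V$. The influence function and the quadratic remainder may change with $n$, the convergence rate may be slower than $\sqrt n$, and the data may be discrete. With jackknife centering, the estimator need not be asymptotically linear. The order $J/n$ is optimal. For bounded $J$ the upper limit on $V$ is optimal too: with binary data the error is $O(1/n)$ when folds contain at least $C\log n$ observations, and nearly $n^{-1/2}$ when they contain at most $c\log n$. We verify the conditions for smooth functions of local means and for the average treatment effect with a growing number of strata.
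\end{abstract}

\maketitle

\section{Introduction}

Standard errors for semiparametric estimators are often hard to derive, and refitting such an estimator hundreds of times can be too expensive. The $V$-fold jackknife avoids both problems. It deletes each of $V$ folds in turn, measures the spread of the resulting estimates, and uses a critical value from the $t_{V-1}$ distribution. The main theorem of \citet[Theorem~1]{LEV} justifies this for any asymptotically linear estimator when $V$ is fixed. Further results in that paper allow slower convergence rates, and allow $V\to\infty$ under an additional stability condition on the remainder.

These limit theorems do not say how large the coverage error is, or how it depends on $V$. There are reasons to expect a strong dependence. The Student approximation treats each fold mean as normal, which suggests an error governed by the fold size $n/V$. At the extreme $V=n$, the interval for a proportion is essentially the Wald interval, whose coverage oscillates by order $n^{-1/2}$ \citep{BCD}. We show that, over almost the whole range of $V$, the error is governed by the full sample size and is of second order.

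We make three contributions. First, we bound the coverage error by $C(J/n+\delta)$, where $J$ is an effective dimension and $\delta$ measures what is left after a second-order expansion (Theorem~\ref{thm:main}). One constant serves for all $V$ between $10$ and $cn/\{J\log(en/J)\}$, and the distribution of the data need not be smooth. Second, we show that the order $J/n$ cannot be improved and that $n/\log n$ is the true threshold for the number of folds (Theorem~\ref{thm:sharp}). Third, we verify the conditions, with $\delta=O(J/n)$, for three classes of estimators (Corollaries~\ref{cor:smooth}--\ref{cor:quad}). In the last class, the remainder may be of larger order than the standard error. Table~\ref{tab:compare} compares the available guarantees.

\begin{table}[ht]
\centering\small
\caption{Guarantees for the two-sided $V$-fold jackknife interval.}\label{tab:compare}
\begin{tabular}{lccc}
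\toprule
 & \citet{LEV} & \citet{HL} & Theorem~\ref{thm:main}\\
\midrule
Coverage error & $o(1)$ & $O(1/n)$ & $C(J/n+\delta)$\\
Number of folds & Two separate regimes & Fixed, $V\ge4$ & Uniform, $V\ge10$\\
Discrete data & Yes & No & Yes\\
Growing nuisance dimension & Yes & No & Yes\\
Rates slower than $\sqrt n$ & Yes & No & Yes\\
Non-negligible remainder & No & No & Yes (Remark~\ref{rem:bias})\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:properties} states the main results, Section~\ref{sec:applications} applies them, and Section~\ref{sec:discussion} discusses their scope. All proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

The Student limit for the grouped jackknife goes back to \citet{Brillinger}, and \citet{LEV} extend it to semiparametric estimators. \citet{LiWu} study consistency of the delete-one jackknife variance when the second-order remainder is not negligible.

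The closest higher-order result is Theorem~2 of \citet{HL}, where the procedure is called the sectioned jackknife. It gives two-sided coverage error $O(1/n)$ for a fixed number $V\ge4$ of folds and a fixed smooth function of finitely many means, under Cram\'er's condition. We use the same parity principle as they do to cancel the first-order term. \citet{HLY} obtain higher-order accuracy with few refits by a different procedure, a Studentized cheap bootstrap. For lattice data, \citet{DH} reduce coverage oscillations by splitting the sample unequally and changing the point estimate; \citet{Thulin} explains this as a form of randomization. The assignment of observations to folds has a similar effect here, although the folds are equal and the estimator is unchanged.

For an exactly linear estimator, coverage is decided by the sign of a quadratic form in the fold means. In that case, for fixed $V\ge5$, the rate $O(1/n)$ follows under a fourth moment from Theorem~1.1 of \citet{GZ}, which extends work of \citet{BG}. Their constant depends on the dimension $V$, and their theorem does not cover the cubic and quartic terms that a nonlinear estimator creates. From this literature we borrow the symmetrization inequality of \citet{Gotze} and the reduction to theta series and short lattice vectors; Lemmas~\ref{lem:signs} and~\ref{lem:theta} are simple versions of these tools. We also use Lindeberg's replacement method, and the familiar device of integrating over a small set of observations from the Edgeworth theory of $U$-statistics \citep{BGZ}.

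The step that is specific to the jackknife is to exchange blocks of observations between paired folds. The cubic terms of the two folds cancel exactly under such exchanges. Each pair then supplies an independent quadratic phase, and the resulting smoothing improves as $V$ grows.

\section{Notation}\label{sec:notation}

The observations $O_1,\dots,O_n$ are i.i.d.\ with law $P_0$, and the target $\Psi(P_0)$ is real. The folds $I_1,\dots,I_V$ are nonrandom, or independent of the data, and have common size $N=n/V$. Let $I_{-v}$ be the complement of $I_v$, let $I_{-0}=\{1,\dots,n\}$, and put $n_v=|I_{-v}|$. For $0\le v\le V$, write $\hat\Psi_v$ for the estimator computed from the observations in $I_{-v}$. The jackknife standard error is given by
\[
\SE^2=\frac{V-1}{V}\sum_{v=1}^V(\hat\Psi_v-\bar\Psi)^2,\qquad \bar\Psi=\frac1V\sum_{v=1}^V\hat\Psi_v .
\]

We treat two centerings together. For a vector $r=(r_0,\dots,r_V)$, let $\bar r=V^{-1}\sum_{v\ge1}r_v$ and define
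\[
r_*=\begin{cases}r_0&\text{(full-sample centering)},\\ Vr_0-(V-1)\bar r&\text{(jackknife centering)},\end{cases}
\qquad [r]^2=r_*^2+\sum_{v=1}^V(r_v-\bar r)^2 .
\]
Thus $\hat\Psi_*$ is either the full-sample estimator or the mean of the pseudo-values. The coverage error of the interval $\hat\Psi_*\pm t\,\SE$ is
\[
\mathcal E(t)=\bigl|P\{|\hat\Psi_*-\Psi(P_0)|\le t\,\SE\}-P(|t_{V-1}|\le t)\bigr| .
\]
Fix $0<t_0<t_1$. For a given confidence level, one interval $[t_0,t_1]$ contains the Student critical values for all $V$.

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|\cdot|$ for the Euclidean norm. A statistic has \emph{order at most $d$} if it is a finite sum of terms, each of which depends on at most $d$ observations and has finite moments of all orders. Polynomials of degree $d$ in sample means are examples.

\section{Properties of the V-fold Jackknife, Uniformly in $V$}\label{sec:properties}

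\subsection{First-order validity}

We begin with an elementary observation, which identifies $[\,\cdot\,]$ as the appropriate measure of a remainder for every $V$.

\begin{proposition}\label{prop:first}
Let $2\le V=V_n\le n$. Suppose that $\hat\Psi_v-\Psi(P_0)=n_v^{-1}\sum_{i\in I_{-v}}\varphi_n(O_i)+R_v$, where $\varphi_n$ has mean zero and variance $\sigma_n^2>0$ and satisfies Lindeberg's condition. If $[R]=o_p(\sigma_n/\sqrt n)$, then the Kolmogorov distance between $\{\hat\Psi_*-\Psi(P_0)\}/\SE$ and $t_{V-1}$ tends to zero.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

For fixed $V$, this is the content of Theorems~1 and~7 of \citet{LEV}. For diverging $V$ and full-sample centering, it asks that the root mean square of $R_0-R_v$ be $o_p\{\sigma_n/\sqrt{nV}\}$, where their Theorems~2 and~8 assume $o_p\{\sigma_n/(\sqrt n\,V)\}$.

\subsection{Second-order accuracy}

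To obtain a rate, we separate the quadratic part of the remainder from the rest. Everything in the next assumption may depend on $n$, except the integer $d$ and the constants $\kappa_q$, $q\ge2$.

\begin{assumption}[Second-order expansion]\label{ass}
For $0\le v\le V$,
\[
\hat\Psi_v-\Psi(P_0)=\frac1{n_v}\sum_{i\in I_{-v}}\varphi(O_i)+\frac1{n_v^2}\sum_{\substack{i,j\in I_{-v}\\ i\ne j}}h(O_i,O_j)+b_v+\rho_v .
\]
Here $\E\varphi=0$, $\E\varphi^2=\sigma^2>0$, the kernel $h$ is symmetric with $\E\{h(O_1,O_2)\mid O_1\}=0$, and $b_0$ and $b_1=\dots=b_V$ are constants. There are $J\in[1,n]$ and $\delta\ge0$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Moments.} With $h=h(O_1,O_2)$, for every $q\ge2$,
\[
\E|\varphi|^q\le\kappa_q\sigma^qJ^{q/2-1},\qquad
\E\{\E(h^2\mid O_1)^{q/2}\}\le\kappa_q\sigma^qJ^{q-1},\qquad
\E|h|^q\le\kappa_q\sigma^qJ^{3q/2-2}.
\]
\item \textbf{Bias.} $|b_*|\le\kappa_2\,\sigma\sqrt J/n$.
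\item \textbf{Residual.} With probability at least $1-\delta$ we have $n[\rho]^2\le\sigma^2\delta^2U$, where $U\ge0$ has order at most $d$ and $\|U\|_q\le\kappa_q$ for every $q\ge2$.
\end{enumerate}
\end{assumption}

A remainder that is bilinear in linearized nuisance errors, as in Assumption~2 of \citet{LEV}, has this form: $h$ is its off-diagonal part and $b_v$ is its mean. The number $J$ is bounded in parametric problems. In Section~\ref{sec:applications} it is an inverse bandwidth or a number of strata. Taking $U=1$ in (iii) gives a plain tail condition on the residual. A polynomial envelope $U$ avoids the loss of logarithmic factors.

\begin{theorem}[Second-order accuracy, uniformly in $V$]\label{thm:main}
There are constants $c_*,C>0$, depending only on $t_0$, $t_1$, $d$ and $(\kappa_q)$, with the following property. If Assumption~\ref{ass} holds and
\begin{equation}\label{eq:range}
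10\le V\le\frac{c_*\,n}{J\log(en/J)},
\end{equation}
then
\[
\sup_{t_0\le t\le t_1}\mathcal E(t)\le C\Bigl(\frac Jn+\delta\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

Relative to the standard error, the quadratic remainder and the bias may each have size $\sqrt{J/n}$. So may the skewness of the linear term, and its lattice spacing when the data are discrete. The theorem says that all four affect coverage only through their squares.

\begin{remark}[Beyond asymptotic linearity]\label{rem:bias}
If $b_v=\beta/n_v$, then $b_*=0$ under jackknife centering, however large $\beta$ is. This is the classical bias cancellation of the jackknife. Theorem~\ref{thm:main} therefore applies to estimators that violate the remainder condition $R_0=o_p(\sigma/\sqrt n)$ of \citet{LEV}. Corollary~\ref{cor:quad} gives an example.
\end{remark}

\subsection{Sharpness}

The next result concerns the rate and the two ends of \eqref{eq:range}.

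\begin{theorem}[Lower bounds]\label{thm:sharp}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let the data be standard normal, and estimate their mean by the sample mean plus $\sqrt J/n$. There is $c>0$ such that $\mathcal E(t)\ge cJ/n$ whenever $V\ge2$, $t\in[t_0,t_1]$ and $J\le cn$.
\item Let the data be uniform on $\{-1,1\}$, and use the sample mean. For every $\zeta\in(0,1/4)$ there is $c>0$ such that, for all large $n$,
\[
n/V\le c\log n\quad\Longrightarrow\quad\sup_{t_0\le t\le t_1}\mathcal E(t)\ge n^{-1/2-\zeta}.
\]
\item In the setting of (b), if $V=2$, $n/2$ is even and $t_0<1<t_1$, then $\sup_{t_0\le t\le t_1}\mathcal E(t)\ge cn^{-1/2}$ for some $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

All three examples satisfy Assumption~\ref{ass} with $\delta=0$, and (b) and (c) have $J=1$. For a proportion, then, the error passes from $O(1/n)$ to nearly $n^{-1/2}$ while $V$ crosses a window of constant ratio around $n/\log n$.

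\section{Applications}\label{sec:applications}

In this section $\kappa>1$ is a fixed constant. We say that \emph{the interval has error $O(J/n)$} if $\sup_{t_0\le t\le t_1}\mathcal E(t)\le CJ/n$ for every $V$ satisfying \eqref{eq:range}, where $c_*$ and $C$ do not depend on $n$, $J$ or $V$.

\subsection{Smooth functions of local means}

\begin{corollary}\label{cor:smooth}
Let the estimator be $g(P_nf)$ and the target be $g(P_0f)$, where $f$ takes values in $\R^k$ with $k$ fixed, and $f$ and $g$ may depend on $n$. Suppose that $\E|f|^q\le\kappa_qJ^{q-1}$ for all $q\ge2$, that the first three derivatives of $g$ are bounded by $\kappa$ within distance $1/\kappa$ of $P_0f$, and that $\nabla g(P_0f)\cdot f$ has variance at least $J/\kappa$. Then, for either centering, the interval has error $O(J/n)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

With $J=1$, this is the smooth function model of \citet{HL}, now with arbitrary discrete components and up to $cn/\log n$ folds. With $J$ the inverse bandwidth, it covers kernel and local polynomial regression at a point, which converge at rate $\sqrt{n/J}$. A smoothing bias $\beta$ is accommodated by replacing $J$ with $J+n^2\beta^2/\sigma^2$ in Theorem~\ref{thm:main}.

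\subsection{Average treatment effect with many strata}

Let $O=(X,A,Y)$, with stratum $X\in\{1,\dots,J\}$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Estimate the average treatment effect by $\sum_j\hat p_j(\bar Y_{1j}-\bar Y_{0j})$, where $\hat p_j$ is the frequency of stratum $j$ and $\bar Y_{aj}$ is a cell mean. Empty cells may be handled arbitrarily. This is the targeted minimum loss estimator, and also the augmented inverse probability weighted estimator, with saturated nuisance fits.

\begin{corollary}\label{cor:ate}
Suppose that $1/\kappa\le JP(X=j)\le\kappa$ and $1/\kappa\le P(A=1\mid X=j)\le1-1/\kappa$ for all $j$, that the efficient influence function has variance at least $1/\kappa$, and that $J\le n^{1-1/\kappa}$. Then, for either centering, the interval has error $O(J/n)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The nuisance variance scale is $J$ here, so the sufficient growth condition of \citet{LEV} reads $V=o(n/J^2)$. Corollary~\ref{cor:ate} allows $V$ of order $n/(J\log n)$. It also allows $J\gg\sqrt n$, where the nuisance estimators converge more slowly than $n^{-1/4}$.

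\subsection{An estimator that is not asymptotically linear}

\begin{corollary}\label{cor:quad}
Let $O\in\{1,\dots,J\}$ have probabilities $p_j\le\kappa/J$, and suppose that $Jp_O$ has variance at least $1/\kappa$. Estimate $J\sum_jp_j^2$, the integrated square of the histogram density, by $J\sum_j\hat p_j^2$. With jackknife centering, the interval has error $O(J/n)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

The bias of this estimator is of order $J/n$, which dominates its standard error when $J\gg\sqrt n$.

\section{Discussion}\label{sec:discussion}

\subsection{Choosing $V$}

Small values of $V$ are usually recommended because larger folds have more nearly normal means; see Remark~1 of \citet{LEV}. Theorem~\ref{thm:main} shows that this does not affect the order of the two-sided error bound. From ten folds onward, $V$ can be increased to shorten the interval, as long as each fold keeps a sufficiently large multiple of $J\log n$ observations. Theorem~\ref{thm:sharp} shows that continuing to the delete-one jackknife can lose second-order accuracy.

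\subsection{Scope and limitations}

We do not know the smallest number of folds for which Theorem~\ref{thm:main} holds; it lies between three and ten. We assume moments of all orders for convenience, although the proof uses only finitely many, and we have not computed the constants. The parity argument is specific to two-sided intervals. We have not verified Assumption~\ref{ass} with $\delta=O(J/n)$ for adaptively tuned learners such as the highly adaptive lasso, and for them the term $\delta$ may dominate. Simultaneous bands are not treated.

\appendix

\section{Proofs}\label{app:proofs}

Constants $c,C>0$ may change from line to line. They may depend on $t_0,t_1,d,(\kappa_q)$ and on exponents named in the argument, but never on $n$, $J$, $V$ or $\delta$. We rescale so that $\sigma=1$ and put $\eps^2=J/n$. The constant $c_*$ is chosen last. By taking it small, we may assume under \eqref{eq:range} that $\eps$ is small and that
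\begin{equation}\label{eq:large}
N/J=1/(V\eps^2)\ge c_*^{-1}\log(1/\eps)
\end{equation}
is large.

\subsection{Reduction to a polynomial}

Define $\omega=V/(V-1)$ and
\[
x_i=\frac{\varphi(O_i)}{\sqrt n},\quad y_v=\sum_{i\in I_v}x_i,\quad G=\sum_{v=1}^Vy_v,\quad H(B)=n^{-3/2}\sum_{i,j\in B,\ i\ne j}h(O_i,O_j).
\]
Let $\Delta_v=\omega\{H(I_{-0})-H(I_{-v})\}$ for $v\ge1$, and write $y$ and $\Delta$ for the corresponding vectors in $\R^V$. Let $\Pi$ be the projection that subtracts the mean from a vector in $\R^V$. Substituting the expansion of Assumption~\ref{ass} gives
\begin{equation}\label{eq:rep}
\sqrt n\{\hat\Psi_*-\Psi(P_0)\}=G+\Delta_0+\sqrt n\rho_*,\qquad
n\SE^2=\omega\bigl|\Pi\{y+\Delta-\omega^{-1}\sqrt n(\rho_v)_{v\ge1}\}\bigr|^2 .
\end{equation}
For full-sample centering, $\Delta_0=\sqrt nb_*+H(I_{-0})$. For jackknife centering,
\[
\Delta_0=\sqrt nb_*+\omega\Bigl\{H(I_{-0})-\sum_{v=1}^VH(I_v)\Bigr\},
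\]
because a pair of observations receives weight $V-\omega(V-2)=\omega$ if its members lie in different folds, and weight $V-\omega(V-1)=0$ otherwise.

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Use \eqref{eq:rep} with $h=0$, $b=0$ and $\rho=R$. The Studentized statistic equals $\{G+o_p(1)\}/\{\sqrt\omega|\Pi y|+o_p(1)\}$. It suffices to consider subsequences along which $V$ is constant or tends to infinity. In the first case $\sqrt Vy$ is asymptotically standard normal, which gives the limit $t_{V-1}$. In the second, Lindeberg's condition makes $G$ asymptotically standard normal and gives $\sum_ix_i^2\to1$ in probability. Also $\E(|y|^2-\sum_ix_i^2)^2\le2/V$. Hence $|\Pi y|^2=|y|^2-G^2/V\to1$ in probability.
\end{proof}

\begin{lemma}\label{lem:moments}
For index sets $B,B'$ put $m=\max(|B|,J)$ and $m'=\max(|B'|,J)$. If $|c_{ij}|\le1$, then for each $q\ge2$,
\[
\Bigl\|\sum_{i\in B}x_i\Bigr\|_q\le C\sqrt{\frac mn},\qquad
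\Bigl\|n^{-3/2}\sum_{i\in B,\,j\in B',\,i\ne j}c_{ij}h(O_i,O_j)\Bigr\|_q\le C\eps\frac{\sqrt{mm'}}n .
\]
\end{lemma}
\begin{proof}
We have $\E x_i^2=1/n$ and $\E|x_i|^q\le C\eps^{q-2}/n$, so the first bound is Rosenthal's inequality. Its analogue for degenerate $U$-statistics, obtained by decoupling \citep{GLZ}, bounds $\E|\sum c_{ij}h(O_i,O_j)|^q$ by a constant times
\[
(mm'\E h^2)^{q/2}+\{m(m')^{q/2}+m'm^{q/2}\}\,\E\{\E(h^2\mid O_1)^{q/2}\}+mm'\E|h|^q .
\]
Since $m,m'\ge J$, each term is at most $C(mm'J)^{q/2}$.
\end{proof}

Fix $t\in[t_0,t_1]$. The numbers $a=1/(\omega t^2)$ and $\lambda=a+1/V$ are bounded above and away from zero. Define
\[
Q=|\Pi y|^2-aG^2=|y|^2-\lambda G^2,\qquad L=2\langle\Pi y,\Delta\rangle-2aG\Delta_0,\qquad F_\theta=Q+\theta L .
\]
Lemma~\ref{lem:moments} gives $\|y_v\|_q\le CV^{-1/2}$, $\|\Delta_v\|_q\le C\eps V^{-1/2}$ and $\|H(I_v)\|_q\le C\eps/V$ for $v\ge1$. The inequalities of Minkowski, H\"older and Rosenthal then give
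\begin{equation}\label{eq:mom}
\|G\|_q\le C,\qquad\bigl\||y|^2-1\bigr\|_q\le CV^{-1/2},\qquad\bigl\||\Delta|\bigr\|_q+\|\Delta_0\|_q+\|L\|_q\le C\eps .
\end{equation}
The interval covers the target exactly when $F=\omega^{-1}n\SE^2-an\{\hat\Psi_*-\Psi(P_0)\}^2$ is nonnegative. We may assume $\eps^2\le\delta\le1$. Expanding the squares in \eqref{eq:rep} shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:envelope}
|F-F_1|\le\delta U',\qquad U'=C\{1+U+|y|^2+G^2+\eps^{-2}(|\Delta|^2+\Delta_0^2)\}.
\end{equation}
Here $U'\ge1$ has order at most $\max(d,4)$ and bounded moments.

\subsection{Three elementary lemmas}

\begin{lemma}\label{lem:order}
Let $Y$ have order at most $D$ in a family of independent variables. Let $B_1,\dots,B_{D+1}$ be disjoint subfamilies, and let $\E_s$ denote integration over $B_s$. For every bounded complex function $Z$ of the family,
\[
|\E(YZ)|\le2^{D+1}\,\E|Y|\,\max_s\|\E_sZ\|_\infty .
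\]
\end{lemma}
\begin{proof}
Each term of $Y$ misses some $B_s$, so $\prod_s(1-\E_s)Y=0$. Thus $Y$ is a signed sum of the variables $Y_S=(\prod_{s\in S}\E_s)Y$ over nonempty sets $S$. We have $\E|Y_S|\le\E|Y|$, and $\E(Y_SZ)=\E(Y_S\E_sZ)$ for any $s\in S$.
\end{proof}

For even $M$, let $S_M$ be a sum of $M$ independent uniform signs, and put $\Theta(s)=\E\cos^{2M}(sS_M)$.

\begin{lemma}\label{lem:signs}
Let $B,B'$ be disjoint sets of size $M$. Let $\pi$ be a real polynomial of degree at most two in independent uniform signs $(\eta_i)_{i\in B\cup B'}$, and let $q_{ij}$ be the coefficient of $\eta_i\eta_j$. Then
\[
|\E e^{\mathrm i\pi(\eta)}|\le\prod_{i\in B,\,j\in B'}\Theta(q_{ij})^{1/(2M^2)} .
\]
\end{lemma}
\begin{proof}
Let $(\tilde\eta_i)_{i\in B}$ be an independent copy of the signs in $B$, and put $X_j=\sum_{i\in B}(\eta_i-\tilde\eta_i)q_{ij}$. Apply Cauchy--Schwarz in the signs of $B'$, expand the square and integrate over those signs. With H\"older's inequality, this gives
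\[
|\E e^{\mathrm i\pi(\eta)}|^2\le\E\prod_{j\in B'}|\cos X_j|\le\prod_{j\in B'}(\E\cos^MX_j)^{1/M}.
\]
Since $\cos^Mx=\E e^{\mathrm ixS_M}$, another application of H\"older's inequality gives
$\E\cos^MX_j=\E\prod_{i\in B}\cos^2(q_{ij}S_M)\le\prod_{i\in B}\Theta(q_{ij})^{1/M}$.
\end{proof}

\begin{lemma}\label{lem:theta}
There are absolute constants $c_0,c,C>0$ such that, for all large even $M$ and $0<s\le c_0$,
\[
\Theta(s)\le\max\{(1+cM^2s^2)^{-1/2},\ \Xi(s)\},
\]
where $0\le\Xi(s)\le\min(Cs,1/2)$ and $\int_0^{c_0}\Xi(s)^{9/4}\,ds/s\le C/M$.
\end{lemma}
\begin{proof}
Put $\beta=2s/\pi$. We have $P(S_M=2m)\le CM^{-1/2}e^{-cm^2/M}$ and $|\cos\pi x|\le\exp\{-\operatorname{dist}(x,\mathbb Z)^2\}$. Hence $\Theta(s)\le CM^{-1/2}\sum_{z\in\Lambda}e^{-c|z|^2}$, where
\[
\Lambda=\{(m/\sqrt M,\ \sqrt M(\beta m-l)):m,l\in\mathbb Z\}
\]
has covolume one. Its shortest nonzero vector has length $\mu\le\sqrt2$, by Minkowski's theorem. The lattice lies on parallel lines at distance $1/\mu$, with spacing $\mu$ along each line. The sum is therefore at most $C(1+\mu)(1+1/\mu)\le C/\mu$. For the integers $(m,l)$ of a shortest vector we obtain
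\begin{equation}\label{eq:short}
\Theta(s)\le C(|m|+M|\beta m-l|)^{-1}.
\end{equation}
As $|\beta m-l|\le\sqrt{2/M}<1/2$, we have $m\ne0$, and we may take $m\ge1$ and $l\ge0$. Set $\Xi(s)=\Theta(s)$ if some shortest vector has $l\ge1$, and $\Xi(s)=0$ otherwise.

Suppose $l=0$. Then $\Theta(s)\le C_1/(Ms)$ for an absolute $C_1$, which gives the first bound when $Ms\ge2C_1$. Now let $Ms<2C_1$. By the Paley--Zygmund and Markov inequalities, $1/2\le S_M^2/M\le24$ with probability at least $1/24$. On this event $|sS_M|\le1$ for large $M$. Thus $\Theta(s)\le1-(1-e^{-M^2s^2/2})/24$, which again gives the first bound if $c$ is small.

Suppose $l\ge1$. Then $l\le2\beta m$, so \eqref{eq:short} gives $\Theta(s)\le C/m\le Cs$. For small $c_0$ this is at most $1/2$, and also $l\le m$. Using $1/\beta\le2m/l$,
\[
\int_0^{c_0}\Xi(s)^{9/4}\frac{ds}s
\le C\sum_{m\ge1}\sum_{l=1}^m\frac ml\int_\R\frac{d\beta}{(m+M|\beta m-l|)^{9/4}}
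\le\frac CM\sum_{m\ge1}m^{-5/4}\sum_{l=1}^m\frac1l\le\frac CM.\qedhere
\]
\end{proof}

\subsection{Characteristic functions}

We use three frequency cutoffs $T_1\le T\le T_2$:
\[
T=\begin{cases}\eps^{-8/9},&V\le200,\\ c_1/\eps,&V>200,\end{cases}\qquad T_1=\min(T,V^{2/3}),\qquad T_2=c_2/\eps^2 .
\]
The constants $c_1,c_2\in(0,1)$ are fixed in the proofs of Lemmas~\ref{lem:low} and~\ref{lem:high}, respectively, and do not depend on $c_*$. Put $j_0=2$ if $V\le200$, and $j_0=6$ otherwise.

Some estimates are also needed for modified arrays. List the indices fold by fold. A \emph{hybrid} is obtained from $x_1,\dots,x_n$ by replacing an initial segment with independent $\mathcal N(0,1/n)$ variables, and then freezing at most three coordinates at constant values $\xi$. It is \emph{small} if $|\xi|\le1/100$. A fold is \emph{regular} if its coordinates are i.i.d.\ and none is frozen. At most four folds of a hybrid are irregular. Normal coordinates obey the same moment bounds as the $x_i$, since $J\ge1$.

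Lemmas~\ref{lem:high}--\ref{lem:smooth} hold in each of two settings:
\begin{itemize}
\item for the original sample, with $0\le\theta\le1$;
\item for any small hybrid, with $\theta=0$ and $V>200$.
\end{itemize}
In these lemmas $W$ is any statistic of order at most $D=\max(2d,8)$ with $\|W\|_2\le1$, and $f(\tau)=\E(We^{\mathrm i\tau F_\theta})$.

\begin{lemma}[High frequencies]\label{lem:high}
\[
\int_{V^{2/3}/2\le|\tau|\le T}|\tau|^{j_0-1}|f(\tau)|\,d\tau\le C,\qquad
\int_{T/2\le|\tau|\le T_2}|f(\tau)|\frac{d\tau}{|\tau|}\le C\eps^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: exchanges.} Form $\nu$ disjoint pairs of identically distributed regular folds. We can take $\nu=\lfloor V/2\rfloor$ for the original sample, and $\nu\ge V/2-3$ for a hybrid. In both settings
\[
p:=0.45\,\nu\ge\max(9/4,\ V/6).
\]
In each paired fold, mark $K=\lfloor N/\lceil J\rceil\rfloor\asymp1/(V\eps^2)$ disjoint blocks of size $\lceil J\rceil$. Draw independent uniform signs $\eta_{li}$, for $l\le\nu$ and $i\le K$. When $\eta_{li}=-1$, exchange the $i$th blocks of the two folds in pair $l$. The rearranged sample has the original law, so we may evaluate $W$ and $F_\theta$ on it. Let $\E_\eta$ denote expectation over the signs, given the data. As a function of the signs, $W$ has order at most $D$.

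\emph{Step 2: the cubic terms cancel.} The quantities $G$ and $H(I_{-0})$ do not depend on the signs. If $v,v'$ form pair $l$, then $y_v$, $\Delta_v$ and $H(I_v)$ depend only on the signs of that pair, because all other exchanges merely permute the observations in $I_{-v}$. Up to a term free of the signs, $L$ is therefore the sum over $l$ of
\[
L_l=\sum_{u\in\{v,v'\}}\{2(y_u-G/V)\Delta_u+2a\omega GH(I_u)\},
\]
where the last term is present only for jackknife centering. By Lemma~\ref{lem:moments}, $\|L_l\|_q\le C\eps/V$.

Let $a_{li}$ be half the difference between the sums of $x$ over the two original $i$th blocks. Up to constants, $y_v=\sum_i\eta_{li}a_{li}$ and $y_{v'}=-\sum_i\eta_{li}a_{li}$. An observation from one of these blocks belongs to $I_{-v}$ with indicator $(1\pm\eta_{li})/2$, and to $I_{-v'}$ with indicator $(1\mp\eta_{li})/2$. So $\Delta_v$ and $\Delta_{v'}$ are quadratic in the signs, with the \emph{same} coefficient of $\eta_{li}\eta_{lj}$ for $i\ne j$. The cubic terms of $y_v\Delta_v+y_{v'}\Delta_{v'}$ therefore cancel.

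It follows that $F_\theta$ is a sum over pairs of quadratic polynomials in disjoint sets of signs. The coefficient of $\eta_{li}\eta_{lj}$ is
\[
q_{lij}=4a_{li}a_{lj}+\theta e_{lij},\qquad\text{where }\sum_{i<j}e_{lij}^2\le\E_\eta L_l^2
\]
by Parseval's identity. For hybrids, put $L_l=0$.

\emph{Step 3: most coefficients have size $\eps^2$.} We have $\E a_{li}^2\asymp\eps^2$ and $\E a_{li}^4\le C\eps^4$. By the Paley--Zygmund and Markov inequalities, the independent events $c\eps\le|a_{li}|\le C\eps$ have probability bounded below. Call $(l,i)$ good if this event occurs. Let $\mathcal G$ be the event that every pair has at least $cK$ good indices and satisfies $\E_\eta L_l^2\le\eps/V^2$. The inequalities of Hoeffding and Markov, together with \eqref{eq:large}, give
\[
P(\mathcal G^c)\le V(e^{-cK}+C\eps^{22})\le C\eps^{20}.
\]
The event $\mathcal G^c$ contributes at most $C\eps^{10}$ to $|f(\tau)|$, which is negligible in both integrals.

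On $\mathcal G$, choose in each pair disjoint sets $B_{ls},B'_{ls}$, $1\le s\le D+1$, of $M$ good indices each, with $M\asymp K$ even. In each pair, at most $C\eps^{-3}V^{-2}\le C\eps M^2$ of the coefficients between good indices have $|e_{lij}|>|a_{li}a_{lj}|$. So for each $s$ there is a set $\mathcal T_s$ of at least $0.9\,\nu M^2$ triples $(l,i,j)$, with $i\in B_{ls}$ and $j\in B'_{ls}$, on which $|q_{lij}|\asymp\eps^2$. Choose $c_2$ so that $T_2|q_{lij}|\le c_0$ on these triples.

\emph{Step 4: integration over the signs.} Let $\E_s$ integrate over the signs in $B_{ls}\cup B'_{ls}$ for all $l$. Use Lemma~\ref{lem:signs}, the bound $\Theta\le1$ and the inequality between geometric and arithmetic means. Whatever the other signs are,
\[
|\E_se^{\mathrm i\tau F_\theta}|\le\prod_{\mathcal T_s}\Theta(\tau q_{lij})^{1/(2M^2)}\le\frac1{|\mathcal T_s|}\sum_{\mathcal T_s}\Theta(\tau q_{lij})^p .
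\]
Since $M|q_{lij}|\asymp1/V$, Lemmas~\ref{lem:order} and~\ref{lem:theta} give, on $\mathcal G$ and for $|\tau|\le T_2$,
\[
|\E_\eta(We^{\mathrm i\tau F_\theta})|\le C\,\E_\eta|W|\,\{\Lambda_1(\tau)+\Lambda_2(\tau)\},
\]
where
\[
\Lambda_1(\tau)=\Bigl(1+\frac{c\tau^2}{V^2}\Bigr)^{-p/2},\qquad
\Lambda_2(\tau)=\sum_s\frac1{|\mathcal T_s|}\sum_{\mathcal T_s}\Xi(|\tau q_{lij}|)^p .
\]
It remains to prove both integral bounds for $\Lambda_1$ and $\Lambda_2$, with nonrandom constants.

\emph{Step 5: integration over $\tau$.} By Lemma~\ref{lem:theta},
\[
\int_0^{T_2}\Lambda_2(\tau)\frac{d\tau}\tau\le\frac{C2^{-p}}M\le C2^{-p}V\eps^2\le C\eps^2 .
\]
For $|\tau|\le T\le1/\eps$ we have $\Xi(|\tau q_{lij}|)\le C\eps$. As $p\ge j_0$, this gives $\Lambda_2\le C\eps^{j_0}$, and the first integral of $\Lambda_2$ is bounded.

If $V\le200$, then $\Lambda_1\le C|\tau|^{-9/4}$. Both bounds follow, since $T^{-9/4}=\eps^2$.

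If $V>200$, then $p\ge V/6>28$. Bernoulli's inequality gives $\Lambda_1\le C(V/\tau^2)^{14}$, which is at most $C|\tau|^{-7}$ for $|\tau|\ge V^{2/3}/2$. This proves the first bound. Similarly $\Lambda_1^{1/2}\le CV/\tau^2$, and $V\le T^2$ by \eqref{eq:large}. So the second integral is at most $C\Lambda_1(T/2)^{1/2}$. When $V\le\eps^{-1/2}$, this is at most $C(V/T)^4\le C\eps^2$. When $V>\eps^{-1/2}$, it is at most $C\exp\{-c\min(T^2/V,V)\}$, which is at most $C\eps^2$ by \eqref{eq:large} if $c_*$ is small.
\end{proof}

For large $V$, exchanges smooth only at scales below $V^{-1/2}$. Larger scales are smoothed by $G$, provided that $G$ stays away from zero. Let $\chi:\R\to[0,1]$ be smooth, equal to one where $1/4\le\lambda x^2\le4$, and zero outside $1/8\le\lambda x^2\le8$.

\begin{lemma}[Low frequencies]\label{lem:low}
For $|\tau|\le T_1$, we have $|\E\{W\chi(G)e^{\mathrm i\tau F_\theta}\}|\le C(1+|\tau|)^{-7}$.
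\end{lemma}
\begin{proof}
We may assume that $\tau$ is large and positive. Let $B$ be a set of $m=\lceil n\tau^{-3/2}\rceil$ indices, made up of whole regular folds and part of one more regular fold. Put $\beta=\sqrt{m/n}\asymp\tau^{-3/4}$. Since $\tau\le T_1$, we have $\eps\le\beta$ and $V^{-1/2}\le\beta$. Also $m\ge\eps^{-1/2}J$, so $m$ is large.

A superscript $\circ$ means that every $x_i$ and $h(O_i,O_j)$ with an index in $B$ is replaced by zero. Put $u=G-G^\circ$ and $w=y-y^\circ$. Then
\[
F_\theta=F_\theta^\circ-2\lambda G^\circ u+R,\qquad R=2\langle y^\circ,w\rangle+|w|^2-\lambda u^2+\theta(L-L^\circ).
\]
By Lemma~\ref{lem:moments}, $u$ and $|w|$ have $L^q$ norms at most $C\beta$. Only the partial fold contributes to $\langle y^\circ,w\rangle$, whose norm is therefore at most $C\beta V^{-1/2}$. The difference $\Delta_v-\Delta_v^\circ$ involves only pairs that meet both $I_v$ and $B$. Hence
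\[
\|\Delta_v-\Delta_v^\circ\|_q^2\le C\eps^2\Bigl\{\frac{\beta^2}V+1_{\{I_v\cap B\ne\emptyset\}}\frac{\max(|I_v\cap B|,J)}n\Bigr\}.
\]
These bounds sum over $v$ to at most $C\eps^2\beta^2$, and likewise $\|\Delta_0-\Delta_0^\circ\|_q\le C\eps\beta$. So $\|L-L^\circ\|_q\le C\eps\beta$, and altogether $\|\tau R\|_q\le C\tau\beta^2\le C\tau^{-1/2}$.

Expand $\chi(G^\circ+u)$ in $u$ and $e^{\mathrm i\tau R}$ in $\tau R$, each through degree $13$. The error in the product has $L^2$ norm at most $C\tau^{-7}$. We are left with boundedly many terms $\E(YZ)$, where
\[
Y=Wu^j(\tau R)^k,\qquad Z=\chi^{(j)}(G^\circ)\exp\{\mathrm i\tau(F_\theta^\circ-2\lambda G^\circ u)\}.
\]
Here $Y$ has bounded order and $\E|Y|\le C$. Taylor's formula and $\E|x_i|^3\le C\eps/n$ give
\begin{equation}\label{eq:cf}
|\E e^{\mathrm isx_i}|\le e^{-s^2/(4n)}\qquad\text{for }|s|\le c/\eps .
\end{equation}
On the support of $\chi$, we have $|2\lambda G^\circ\tau|\asymp\tau$. Choose $c_1$ so that this frequency lies in the range of \eqref{eq:cf}. Split $B$ into a bounded number of nearly equal parts and apply Lemma~\ref{lem:order}. We obtain $|\E(YZ)|\le Ce^{-c\tau^2m/n}\le Ce^{-c\sqrt\tau}$.
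\end{proof}

Let $\gamma$ be a real even Schwartz function whose Fourier transform $\hat\gamma$ equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\gamma_s(x)=s\gamma(sx)$, $\psi_s(x)=\int_{-\infty}^x\gamma_s$ and $\psi=\psi_T$.

\begin{lemma}[Regularity near the coverage boundary]\label{lem:smooth}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $|\E\{W\psi^{(j)}(F_\theta)\}|\le C$ for $1\le j\le j_0$.
\item If $W\ge0$, then $\E(W1_{\{|F_\theta|\le u\}})\le Cu$ for every $u\ge\eps^2$.
\item $|P(F_\theta\ge0)-\E\psi(F_\theta)|\le C\eps^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal B=\{\chi(G)\ne1,\ |F_\theta|<1/2\}$. On $\mathcal B$ we have $|1-\lambda G^2|\ge3/4$, and so $\bigl||y|^2-1\bigr|+\theta|L|>1/4$. By \eqref{eq:mom} and $\eps\le V^{-1/2}$, we get $P(\mathcal B)\le CV^{-8}$. The same bound holds for a small hybrid, since its frozen values change $|y|$ by at most $0.03$.

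(a) The function $\psi^{(j)}-\psi_{T_1}^{(j)}$ vanishes if $T_1=T$. Otherwise its Fourier transform is $O(|\tau|^{j-1})$ and is supported in $V^{2/3}/2\le|\tau|\le T$, so Lemma~\ref{lem:high} bounds its contribution. For $\psi_{T_1}^{(j)}$, split $W$ into $W\chi(G)$ and $W\{1-\chi(G)\}$. Fourier inversion and Lemma~\ref{lem:low} bound the first part. For the second, $|\psi_{T_1}^{(j)}(x)|$ is at most $C$ when $|x|\ge1/2$, and at most $CT_1^6\le CV^4$ everywhere. This part is therefore at most $C+CV^4P(\mathcal B)^{1/2}\le C$.

(b) It suffices to treat $1/T_2\le u\le1$. Take a Schwartz function $\phi\ge1_{[-1,1]}$ with Fourier transform supported in $[-1,1]$, and put $\phi_u=\phi(\cdot/u)$. The transform of $\phi_u$ is $O(u)$ and is supported in $|\tau|\le T_2$. The two bounds of Lemma~\ref{lem:high} imply $\int_{T_1/2\le|\tau|\le T_2}|f|\le C$, so $\phi_u-\phi_u*\gamma_{T_1}$ contributes $O(u)$. The function $|\phi_u*\gamma_{T_1}|$ is at most $CuT_1$ everywhere. It is at most $Cu$ on $|x|\ge1/2$, because $\phi_u\le Cu$ and $|\gamma_{T_1}|\le C$ on $|x|\ge1/4$. Splitting $W$ as in (a) shows that $\phi_u*\gamma_{T_1}$ also contributes $O(u)$.

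(c) Take $W=1$. We have $|1_{\{x\ge0\}}-\psi_{T_2}(x)|\le C(1+T_2|x|)^{-2}$. By (b) and a dyadic decomposition, the expectation of this bound at $x=F_\theta$ is $O(\eps^2)$. The transform of $\psi_{T_2}-\psi$ is $O(1/|\tau|)$ and is supported in $T/2\le|\tau|\le T_2$. The second bound of Lemma~\ref{lem:high} completes the proof.
\end{proof}

\subsection{Gaussian replacement}

In this subsection $g=\ell\,\psi'(Q)$, where $\ell$ is a linear combination, with bounded coefficients, of $G$ and at most two of the $y_v$. It is an odd function of $(x_1,\dots,x_n)$. We write $\partial^\alpha$ for derivatives in these variables. A derivative in $x_i$ equals the derivative in $y_v$ when $i\in I_v$.

\begin{lemma}\label{lem:deriv}
For every $V$ satisfying \eqref{eq:range}, every hybrid and every $|\alpha|\le5$,
\[
|\E\,\partial^\alpha g|\le C(1+|\xi|/\eps)^6 .
\]
\end{lemma}
\begin{proof}
We can write $\partial^\alpha g=\sum_{j=1}^6W_j\psi^{(j)}(Q)$. Each $W_j$ is a polynomial of degree at most six, with bounded coefficients, in $G$ and boundedly many $y_v$. If the hybrid is not small, the bound $|\psi^{(j)}|\le C\eps^{-6}$ suffices. If it is small and $V>200$, apply Lemma~\ref{lem:smooth}(a).

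Suppose that it is small and $V\le200$, and regard $g$ as a function of $y\in\R^V$. Put $k=9(V+6)$, $\varpi(y)=(1+|y|^2)^{k+V}$ and $g_0=g/\varpi$. In suitable orthonormal coordinates, $Q=u_1^2+u_2^2+Q'(u_3,\dots,u_V)$. Polar coordinates give $\iint|\psi'(Q)|\,du_1du_2\le\pi\int|\gamma|$, and so $\int|g_0|\le C$. The derivatives of $g_0$ of order $k$ have $L^1(\R^V)$ norm at most $CT^{k+1}$. Hence $|\hat g_0(z)|\le C\min(1,T^{k+1}|z|^{-k})$, and
\[
\E\,\partial^\alpha g=(2\pi)^{-V}\int\hat g_0(z)\,\E\,\partial_y^\alpha\{\varpi(y)e^{\mathrm iz\cdot y}\}\,dz .
\]
The expectation under the integral has modulus at most $C(1+|z|)^5$ for all $z$. For $|z|\le c/\eps$, it has modulus at most $C(1+|z|)^5e^{-c|z|^2}$. This follows from \eqref{eq:cf} and Lemma~\ref{lem:order}, applied with subfamilies that each contain a fixed fraction of every fold. The range $|z|\le c/\eps$ therefore contributes $O(1)$. The rest contributes at most $CT^{k+1}\eps^{k-5-V}=C\eps^{1/9}$.
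\end{proof}

\begin{lemma}\label{lem:replace}
Let $Q^{\mathcal N}$ be the value of $Q$ when all the $x_i$ are independent $\mathcal N(0,1/n)$ variables. Then
\[
|\E\psi(Q)-\E\psi(Q^{\mathcal N})|\le C\eps^2,\qquad|\E\{L\psi'(Q)\}|\le C\eps^2 .
\]
\end{lemma}
\begin{proof}
Original and normal coordinates both satisfy
\begin{equation}\label{eq:xmom}
\E\{|x_i|^j(1+|x_i|/\eps)^k\}\le C\eps^{j-2}/n\qquad(j\ge2,\ k\ge0).
\end{equation}
We first show that, if $|\alpha|\in\{0,2\}$ and the hybrid has at most two frozen coordinates, then
\begin{equation}\label{eq:odd}
|\E\,\partial^\alpha g|\le C\eps(1+|\xi|/\eps)^7 .
\end{equation}
Move the frozen values to zero along a segment. By Lemma~\ref{lem:deriv}, the expectation changes by at most $C|\xi|(1+|\xi|/\eps)^6$. Next, replace the remaining original coordinates by normal ones, in increasing order of the index. At each step, expand around zero in the coordinate being replaced, with a third-order integral remainder. The first two moments agree, so Lemma~\ref{lem:deriv} and \eqref{eq:xmom} bound the change by $C\eps/n$. The final array has a symmetric law and $\partial^\alpha g$ is odd, so its expectation is zero. This proves \eqref{eq:odd}.

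For the first assertion, note that $\partial_i\psi(Q)=(2y_v-2\lambda G)\psi'(Q)$ has the form $g$. Replace the coordinates one at a time, now with a fourth-order remainder. Step $i$ changes $\E\psi(Q)$ by
\[
-\tfrac16\,\E x_i^3\ \E\bigl\{\partial_i^3\psi(Q)\big|_{x_i=0}\bigr\}+O(\eps^2/n).
\]
This is $O(\eps^2/n)$ by \eqref{eq:xmom} and \eqref{eq:odd}. Sum over $i$.

For the second assertion, write
\[
L=-2a\sqrt nb_*G+n^{-3/2}\sum_{i\ne j}h(O_i,O_j)\ell_{ij},
\]
where $\ell_{ij}$ is a bounded linear combination of $G$ and the sums over the folds containing $i$ and $j$. The first term contributes $O(\eps^2)$, by \eqref{eq:odd} and $\sqrt n|b_*|\le C\eps$. Let $\Gamma(\xi_1,\xi_2)$ be the expectation of $\ell_{ij}\psi'(Q)$ with $(x_i,x_j)$ frozen at $\xi$. Since $h$ is degenerate,
\[
\E\{h(O_i,O_j)\ell_{ij}\psi'(Q)\}=\E\bigl[h(O_i,O_j)\{\Gamma(x_i,x_j)-\Gamma(x_i,0)-\Gamma(0,x_j)+\Gamma(0,0)\}\bigr].
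\]
By \eqref{eq:odd}, the mixed difference is at most $C\eps|x_ix_j|(1+|x_i|/\eps)^7(1+|x_j|/\eps)^7$ in absolute value. By Cauchy--Schwarz and \eqref{eq:xmom}, the expectation is $O(\eps\sqrt J/n)$. The sum over pairs is therefore $O(n^{1/2}\eps\sqrt J/n)=O(\eps^2)$.
\end{proof}

\subsection{Proofs of the theorems in Section~\ref{sec:properties}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:envelope}, $|P(F\ge0)-P(F_1\ge0)|\le\delta+P(|F_1|\le\delta U')$. Lemma~\ref{lem:smooth}(b), with $W$ proportional to $(U')^2$, gives
\[
P(|F_1|\le\delta U')\le\sum_{k\ge0}4^{-k}\,\E\{(U')^21_{\{|F_1|\le2^{k+1}\delta\}}\}\le C\delta .
\]
By Lemma~\ref{lem:smooth}(c), $P(F_1\ge0)=\E\psi(F_1)+O(\eps^2)$. Taylor's formula gives
\[
\E\psi(F_1)=\E\psi(Q)+\E\{L\psi'(Q)\}+\int_0^1(1-\theta)\,\E\{L^2\psi''(F_\theta)\}\,d\theta .
\]
The statistic $L^2$ has order at most six, and $\|L^2\|_2\le C\eps^2$. So the integral is $O(\eps^2)$ by Lemma~\ref{lem:smooth}(a). By Lemma~\ref{lem:replace}, the other two terms sum to $\E\psi(Q^{\mathcal N})+O(\eps^2)$. Lemma~\ref{lem:smooth}(c), applied to the sample mean of normal data, gives $\E\psi(Q^{\mathcal N})=P(Q^{\mathcal N}\ge0)+O(\eps^2)$. Finally, $P(Q^{\mathcal N}\ge0)=P(|t_{V-1}|\le t)$ by Student's theorem.
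\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Let $\Phi$ be the standard normal distribution function, and let $s\ge0$ have $s^2\sim\chi^2_{V-1}/(V-1)$. The coverage is
\[
\E\{\Phi(ts-\eps)-\Phi(-ts-\eps)\}=P(|t_{V-1}|\le t)-\eps^2\,\E\{ts\,\Phi'(ts)\}+O(\eps^4).
\]
The last expectation is bounded below, uniformly in $V\ge2$ and $t\in[t_0,t_1]$.

(b) Put $R=|G|/|y|$, with $R=0$ if $y=0$. The interval covers exactly when $R\le\lambda^{-1/2}$. Moreover $\lambda^{-1/2}\to t$ as $V\to\infty$, uniformly on $[t_0,t_1]$. Take a nonzero smooth function $\phi\ge0$ with compact support in $(t_0,t_1)$. Put
\[
\mathcal A=\E\{\phi(R)e^{\mathrm i\pi\sqrt nR}\},
\]
and let $\mathcal A^{\mathcal N}$ be the same quantity for normal data. For large $n$, integration by parts gives
\[
|\mathcal A-\mathcal A^{\mathcal N}|\le C\sqrt n\sup_{t_0\le t\le t_1}\mathcal E(t).
\]
For normal data, the density of $R$ is proportional to $(1-r^2/V)^{(V-3)/2}$. This density and its derivative are uniformly bounded on $[t_0,t_1]$, so $\mathcal A^{\mathcal N}=O(n^{-1/2})$.

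For sign data, let $Z=\sqrt V(|y|^2-1)$, which has bounded moments. Outside the event $|Z|>\sqrt V/2$, of probability $O(1/V)$, we have $R=|G|\{1-Z/(2\sqrt V)+O(Z^2/V)\}$. The integer $\sqrt n|G|$ has the parity of $n$. Therefore
\[
\mathcal A=(-1)^n\,\E\{\phi(|G|)e^{-\mathrm i\pi\sqrt N|G|Z/2}\}+O(N/\sqrt n).
\]
The pair $(G,Z)$ is a normalized sum of $V$ i.i.d.\ centered vectors with bounded moments and covariance $\operatorname{diag}\{1,2(1-1/N)\}$. The function in the last expectation has third derivatives bounded by $CN^{3/2}(1+|Z|)^3$. By Lindeberg's method, replacing $(G,Z)$ with a normal vector of the same covariance costs $O(N^{3/2}/\sqrt V)=O(N^2/\sqrt n)$. With $G_0$ standard normal, we obtain
\[
|\mathcal A|\ge\E\{\phi(|G_0|)e^{-\pi^2(N-1)G_0^2/4}\}-\frac{CN^2}{\sqrt n}\ge c\,e^{-\pi^2t_1^2N/4}-\frac{CN^2}{\sqrt n}.
\]
If $N\le2\zeta(\pi t_1)^{-2}\log n$, this is at least $cn^{-\zeta/2}$ for large $n$, and (b) follows.

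(c) The event $\{y_1=0,\ y_2\ne0\}$ has probability at least $cn^{-1/2}$, and on it the Studentized statistic has absolute value one. So the coverage jumps by at least this amount at $t=1$, whereas the Student distribution is continuous.
\end{proof}

\subsection{Proofs for Section~\ref{sec:applications}}

For a centered function $f$, let $z_v$ be its mean over $I_{-v}$, and put
\[
D(f)^2=|z_0|^2+\sum_{v=1}^V|z_v-z_0|^2 .
\]
This statistic has order two. We use three facts about it.

First, $(V-1)(z_v-z_0)$ equals $z_0$ minus the mean of $f$ over $I_v$. Since $N\ge J$, Rosenthal's inequality gives $\|D(f)\|_q\le C\eps$ whenever $\E|f|^q\le CJ^{q-1}$ for all $q\ge2$. For bounded $f$ it gives $\|D(f)\|_q\le Cn^{-1/2}$.

Second, suppose that $r(0)=0$, $\nabla r(0)=0$ and $|\nabla^2r(z)|\le C|z|^{s-2}$ for $|z|\le2D(f)$. Then
\begin{equation}\label{eq:res}
\bigl[(r(z_v))_{v=0}^V\bigr]\le CD(f)^s .
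\end{equation}
Indeed, $|r(z_0)|\le CD(f)^s$ and $|r(z_v)-r(z_0)|\le CD(f)^{s-1}|z_v-z_0|$. Also $\sum_v(z_v-z_0)=0$, so Taylor's formula at $z_0$ gives $|\sum_v\{r(z_v)-r(z_0)\}|\le CD(f)^s$. The last bound handles jackknife centering.

Third, the diagonal terms $n_v^{-2}\sum_{i\in I_{-v}}h(O_i,O_i)$ of a quadratic form have mean $b_v=\E h(O,O)/n_v$. Let $\tilde h(o)=h(o,o)-\E h(O,O)$. The vector of centered diagonal terms has seminorm $[\,\cdot\,]$ at most $CD(\tilde h)/n$, since its jackknife-centered value is zero.

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
After a translation, $P_0f=0$. Take $\varphi=\nabla g(0)\cdot f$, $h(o,o')=\frac12f(o)^\top\nabla^2g(0)f(o')$ and $b_v=\E h(O,O)/n_v$. Then
\[
\E|\varphi|^q\le CJ^{q-1},\quad\E\{\E(h^2\mid O_1)^{q/2}\}\le CJ^{3q/2-1},\quad\E|h|^q\le CJ^{2q-2},\quad|b_*|\le CJ/n .
\]
Since $\sigma^2\ge J/\kappa$, conditions (i) and (ii) hold. The event $2D(f)\le1/\kappa$ has probability $1-O(\eps^2)$. On it, apply \eqref{eq:res} with $s=3$ to the Taylor remainder of $g$, and add the centered diagonal terms. This gives
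\[
n[\rho]^2/\sigma^2\le C\eps^4\bigl\{(D(f)/\eps)^6+(D(\tilde h/J)/\eps)^2\bigr\}.
\]
As $\E|\tilde h/J|^q\le CJ^{q-1}$, the expression in braces has bounded moments, and its order is at most six. So (iii) holds with $\delta=C\eps^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ate}]
The expansions for the two treatment arms are subtracted, so it suffices to bound the terms for the treated arm. Let $p_j=P(X=j)$, $e_j=P(A=1\mid X=j)$ and $\mu_j=\E(Y\mid A=1,X=j)$. Define the centered vectors
\[
f_j=\frac{1_{\{X=j\}}}{p_j}\Bigl(\frac{A(Y-\mu_j)}{e_j},\ 1-\frac A{e_j},\ \frac A{e_j}\Bigr)-(0,0,1),
\]
which satisfy $\E|f_j|^q\le CJ^{q-1}$. For an empirical measure $\mathbb P$ with no empty cell, the estimation error is exactly
\[
(\mathbb P-P_0)\mu_X+\sum_jp_j\Gamma(\mathbb Pf_j),\qquad\Gamma(u)=u_1+\frac{u_1u_2}{1+u_3}.
\]
For a large fixed integer $s$, write $\Gamma(u)=u_1+u_1u_2+r_1(u)+r_2(u)$, where
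\[
r_1(u)=u_1u_2\sum_{k=1}^{s-3}(-u_3)^k,\qquad r_2(u)=\frac{u_1u_2(-u_3)^{s-2}}{1+u_3}.
\]

The linear terms give the efficient influence function, which is bounded. The term $u_1u_2$ gives the degenerate kernel $h$ obtained by symmetrizing $\sum_jp_jf_{j1}(o)f_{j2}(o')$. It satisfies $|h(O_1,O_2)|\le CJ1_{\{X_1=X_2\}}$, which implies (i). Its diagonal has mean zero, so $b_v=0$. The diagonal terms have seminorm at most $C(J/n)D(\tilde h/J)$, with $\tilde h/J$ bounded. This has $L^q$ norm $O(\eps^2/\sqrt n)$.

By \eqref{eq:res}, applied to each monomial, the vector of values of $r_1$ for stratum $j$ has a seminorm whose $L^q$ norm is $O(\eps^3)$. Given all the $(X_i,A_i)$, these vectors are independent over $j$. They are also centered, because $r_1$ is linear in $u_1$. The seminorm $[\,\cdot\,]$ is Euclidean, so the Marcinkiewicz--Zygmund inequality in Hilbert space applies. It bounds the $L^q$ norm of the seminorm of their weighted sum by $C(\sum_jp_j^2)^{1/2}\eps^3\le C\eps^2/\sqrt n$. The square of this seminorm is a statistic of order at most $2s$.

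Finally, $\eps\le n^{-1/(2\kappa)}$. Markov's inequality with a high moment therefore shows that $\max_jD(f_j)\le\sqrt\eps$ with probability $1-O(\eps^2)$. On this event no cell is empty in any of the $V+1$ samples. By \eqref{eq:res}, the contribution of $r_2$ is then at most $C\eps^{s/2}$, which is at most $C\eps^2/\sqrt n$ for $s\ge4+2\kappa$. So (iii) holds with $\delta=C\eps^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quad}]
Write $\Psi=J\sum_jp_j^2$. The estimator is exactly quadratic, with
\[
\varphi(o)=2(Jp_o-\Psi),\qquad h(o,o')=J1_{\{o=o'\}}-Jp_o-Jp_{o'}+\Psi,\qquad b_v=(J-\Psi)/n_v .
\]
Condition (i) follows from $p_j\le\kappa/J$, and $b_*=0$ under jackknife centering. The residual consists of the centered diagonal terms, and $\tilde h=-\varphi$ is bounded. So (iii) holds with $\delta=C/n$.
\end{proof}

\end{document}
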